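# LS\*: A (3/2+ε)-Approximation Framework for Multi-Goal Path Finding with Bounds on Node Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Goal Path Finding (MGPF) asks for a cheapest origin–destination walk through $k$ terminals of an undirected graph. The heuristic search framework S\* approximates it within a factor of 2, with no bound on the number of expanded nodes. We give a two-stage search with ratio $\frac32(1+\varepsilon)$ in polynomial time, or $1+\varepsilon$ with an exact TSP solver. We compare its expansions with the fewest that certify the Held–Karp bound in the first case, and the optimum in the second.

For strictly consistent heuristics, the first stage builds the tree of S\* with at most twice the expansions needed to certify that tree, and the second stage is within a factor $O(k)$ of its benchmark. For any consistent heuristic, the latter factor becomes $O(1/\varepsilon)$, independent of $k$, if the benchmark is taken on an instance in which some edge costs are raised and the value grows by a factor of at most $1+\varepsilon$. Without such an allowance, every algorithm with a fixed ratio below 2 loses a factor $\Omega(\sqrt k)$ on some instances.

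## 1 Introduction

An instance of Multi-Goal Path Finding (MGPF) consists of an undirected graph $G=(V,E)$ with non-negative edge costs and a set $T$ of $k$ terminals, which includes an origin $s$ and a destination $d\ne s$. The task is to find a cheapest walk from $s$ to $d$ that visits every terminal. In heuristic search the graph is discovered by expanding nodes, so both the cost of the walk and the number of expansions matter.

The S\* framework of Chour, Rathinam and Ravi (2021) uses heuristic search to build a Minimum Spanning Tree (MST) of the terminal distances. Its main theorem gives ratio 2, and its savings in expansions are shown by experiment. Better ratios are known once all terminal distances are given: $5/3$ (Hoogeveen 1991), $3/2$ (Zenklusen 2019), and slightly less than $3/2$ (Traub, Vygen and Zenklusen 2020; Karlin, Klein and Oveis Gharan 2021). Li (2026) obtained $3/2$ relative to the Held–Karp relaxation. These results do not address how much of $G$ must be searched.

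For two terminals, that question is well understood. Apart from ties, A\* is optimal among uni-directional searches (Dechter and Pearl 1985), and NBS is within a factor of 2 of every front-to-end bi-directional search (Eckerle et al. 2017; Chen et al. 2017). Haeupler et al. (2025) prove a related result for edge accesses.

This article lowers the ratio of S\* and obtains expansion bounds of this kind for any number of terminals. The framework, Lean S\* (LS\*), has two stages.

- **LS\*-tree** meets the guarantee of S\*. With a strictly consistent heuristic, it expands at most twice as many nodes as any algorithm that computes the MST (Theorem 1).
- **LS\*-tour** continues the search and lowers the ratio to $\frac32(1+\varepsilon)$ in polynomial time, or to $1+\varepsilon$ with an exact solver (Theorem 2). It maintains a lower bound on a value $\Phi$, which is the Held–Karp bound in the first version and the optimum in the second. Suppose that some set of $N$ expansions proves $\Phi\ge B$. Then, for every $\gamma\in(0,1]$, LS\*-tour stops or proves $\Phi>B-\gamma\Phi$ within $O(N/\gamma)$ expansions. This yields the $O(1/\varepsilon)$ bound in the abstract.

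Theorem 3 shows that the factors 2 and $O(1/\gamma)$ are best possible, and gives the $\Omega(\sqrt k)$ bound.

Several ingredients come from earlier work. Planning with optimistic distances and checking the plan afterwards is lazy planning (Saha et al. 2006; Englot and Hover 2013). LS\*-tree combines the pairwise expansions of NBS with Kruskal's rule, and is analogous to the 2-competitive algorithm for MSTs with uncertain weights (Erlebach et al. 2008). The $O(k)$ bound is a witness-set argument (Bruce et al. 2005). Paying for queries gradually follows Charikar et al. (2002).

The main new step is Lemma 4. An optimistic tour may depend on $\Theta(k)$ unexpanded nodes. We weight these nodes so that any set of expansions that raises the lower bound by $\gamma\Phi$ contains an $\Omega(\gamma)$ share of the weight. This removes the dependence on $k$.

To our knowledge, these are the first bounds for MGPF that compare a search with all other search algorithms. We do not improve the best polynomial-time ratio for explicitly given distances. LS\* also computes more per expansion than S\*, and we report no experiments.

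## 2 Background and Preliminaries

**Search model.** The graph is finite and connected, with edge costs $c$ and least-cost distances $cost^*$. A *consistent heuristic* is a pseudometric $h$ on $V$ with $h(u,v)\le c(u,v)$ on every edge. It is *strict* if all these inequalities are strict. Consistent estimates $\bar h_t$ as used by S\* give the heuristic $h(u,v)=\max_{t\in T}|\bar h_t(u)-\bar h_t(v)|$. If costs are positive, then $wh$ is strict for every $0\le w<1$. An instance $I$ includes a consistent heuristic.

A search algorithm starts with the terminals as its generated nodes. It may evaluate $h$ on generated nodes. It may *expand* a generated node, which reveals the incident edges and their costs and generates the neighbors. A revealed edge is *seen*, and a generated but unexpanded node is *open*. Algorithms must be correct on all instances and may return only seen edges. The variants of S\* fit this model, with $c_{min}=0$ in S\*-MM.

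**Plans.** Let $U$ be a set that contains some but not all terminals. Put $r_U=1$ if $U$ separates $s$ from $d$, and $r_U=2$ otherwise. A *plan* is a vector $x\ge0$ on pairs of terminals with degree 1 at $s$ and $d$, degree 2 at the other terminals, and $x(\delta(U))\ge r_U$ for all such $U$. Here $\delta(U)$ is the cut of $U$. The integral plans are the orders in which the terminals can be visited.

For given terminal distances, let HK be the least cost of a plan, OPT the least cost of an integral plan, and MST the least cost of a spanning tree on $T$. We use three known facts.

- **(F1)** Plans lie in the spanning tree polytope (An, Kleinberg and Shmoys 2015). Hence $x\le1$ and $\mathrm{MST}\le\mathrm{HK}\le\mathrm{OPT}$. Doubling a tree gives $\mathrm{OPT}\le2\,\mathrm{MST}$.
- **(F2)** An optimal vertex of the plan polytope can be found in polynomial time, and every vertex has at most $2k-3$ non-zero entries. Indeed, the polytope is a face of the subtour polytope on $n=k+1$ nodes with two entries fixed to 1, and vertices of the subtour polytope have at most $2n-3$ non-zero entries (Boyd and Pulleyblank 1991).
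- **(F3)** For metric distances, any plan can be rounded in deterministic polynomial time to an integral plan of at most $3/2$ times its cost (Li 2026, Theorem 1.1).

**Certificates.** For $X\subseteq V$, form $G_X$ from $G$ by adding a *jump* of cost $h(u,v)$ between every two distinct nodes $u,v\notin X$. Let $cost_X$ denote distance in $G_X$. For $\Phi\in\{\mathrm{MST},\mathrm{HK},\mathrm{OPT}\}$, write

- $\Phi(I)$ for its value under $cost^*$;
- $\underline\Phi(X)$ for its value under $cost_X$;
- $\overline\Phi(X)$ for its value when only the edges with an end in $X$ may be used.

Then $\underline\Phi(X)\le\Phi(I)\le\overline\Phi(X)$, and $\underline\Phi(X)$ does not decrease as $X$ grows. For $B\le\Phi(I)$ define
$$N_\Phi(I,B)=\min\{|Y|:Y\subseteq V,\ \underline\Phi(Y)\ge B\},\qquad N_\Phi(I)=N_\Phi(I,\Phi(I)).$$

**Lemma 1.** *If an algorithm always returns a number in $[\Phi,\rho\Phi]$, then it expands at least $N_\Phi(I,\Phi(I)/\rho)$ nodes on $I$.*

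*Proof.* Let $X$ be the set it expands. After discarding the costlier of any two parallel edges, $G_X$ is an instance with the same heuristic. The edges at nodes of $X$ are unchanged, so the run and its output are unchanged. The output is at least $\Phi(I)$ and at most $\rho\,\underline\Phi(X)$. ∎

The lemma covers algorithms tailored to $I$. With $\Phi=\mathrm{OPT}$ it applies to every $\rho$-approximation for MGPF. With $\Phi=\mathrm{HK}$ it applies to every implementation of a method that solves the Held–Karp relaxation, such as Zenklusen's.

**Lemma 2.** *Let $X$ be the set of expanded nodes, and let $a,b\in T$.*

1. *Some least-cost $a$–$b$ path in $G_X$ consists of seen edges and at most one jump, whose ends are open.*
2. *If $h$ is strict and an $a$–$b$ path $P$ of $G$ has an unseen edge, then $cost_X(a,b)<c(P)$.*

*Proof.* Consider an $a$–$b$ path in $G_X$ in which some step is a jump or an unseen edge. Let $u$ begin the first such step, and let $v$ end the last. Both nodes are open. Replace the part between them by the jump $uv$, or by nothing if $u=v$. By the triangle inequality, the cost does not increase. It decreases if $h$ is strict and the replaced part contains an edge of $G$. ∎

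We call a path as in part 1 a *leg*. Legs, and therefore $\underline\Phi(X)$, can be computed from what the search has seen.

The next lemma is the path version of the parsimonious property (Goemans and Bertsimas 1993). The Appendix contains a proof.

**Lemma 3.** *Let $H$ be a graph with non-negative costs that contains $T$. Let $y\ge0$ be a rational vector on its edges, with $y(\delta(U))\ge r_U$ for every node set $U$ that contains some but not all terminals. Then HK for the distances of $H$ is at most the cost of $y$.*

## 3 LS\*-tree

LS\*-tree applies Kruskal's rule to the optimistic distances $cost_X$. If the cheapest candidate connection depends on a jump, both ends of that jump are expanded.

**Algorithm 1: LS\*-tree**

1. Set $X:=\emptyset$ and $S_T:=\emptyset$. Let $F$ be the edgeless forest on $T$.
2. While $F$ is disconnected:
   1. Let $\lambda$ be the least $cost_X(a,b)$ over pairs $a,b$ in different components of $F$.
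   2. If a seen path of cost $\lambda$ joins such a pair, add the pair to $F$ and the path to $S_T$.
   3. Otherwise, take a leg of a pair that attains $\lambda$. Expand both ends of its jump and add them to $X$.
3. Return $S_T$ and $X$.

### 3.1 Correctness and efficiency of LS\*-tree

Each iteration adds an edge to $F$ or expands two new nodes, so the algorithm terminates. Every true distance between different components is at least $\lambda$. A path added in step 2.2 is therefore a least-cost path and a cheapest connection between components. These are the properties (SP) and (K) of Chour et al. Thus $F$ is an MST, and the paths of $S_T$ have total cost $M:=\mathrm{MST}(I)\le\mathrm{OPT}(I)$.

Now suppose that $h$ is strict, and let $Y$ satisfy $\underline{\mathrm{MST}}(Y)=M$. Consider an execution of step 2.3, with pair $a,b$ and jump $uv$. No seen path of cost $\lambda$ joins different components. By Lemma 2(2), no other path of $G$ with that cost does so either. Hence all true distances between different components exceed $\lambda$.

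Assume that $u,v\notin Y$. Then the leg exists in $G_Y$, so $cost_Y(a,b)\le\lambda$. The $a$–$b$ path of a true MST contains a pair from different components of $F$. Exchanging this pair for $ab$ gives $\underline{\mathrm{MST}}(Y)<M$, a contradiction.

So $Y$ meets each of the disjoint pairs $\{u,v\}$ that are expanded. We have proved the following.

**Theorem 1.** *LS\*-tree connects the terminals at cost $\mathrm{MST}(I)\le\mathrm{OPT}(I)$, and so gives a 2-approximation for MGPF. If $h$ is strict, it expands at most $2N_{\mathrm{MST}}(I)$ nodes. This is at most twice the number expanded by any algorithm that computes the MST.*

No variant of S\* satisfies such a bound for any constant (see the Appendix).

## 4 LS\*-tour

Fix $\Phi\in\{\mathrm{HK},\mathrm{OPT}\}$ and $\varepsilon\in[0,1]$. LS\*-tour starts from the output of LS\*-tree and proceeds in rounds. Each round takes a plan $x$ that attains $L:=\underline\Phi(X)$. The plan is a vertex if $\Phi=\mathrm{HK}$, and is integral if $\Phi=\mathrm{OPT}$. One leg is fixed for each pair $e$ with $x_e>0$.

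**Ports.** A leg with a jump has a seen path, possibly empty, on each side of the jump. We call these two paths *ports*. Port $i$ runs from a terminal $t_i$ to an open node $u_i$, has cost $g_i$, and inherits the value $x_i:=x_e$ from its leg. Thus $\sum_i x_ig_i\le L$. Let $Z$ be the set of the nodes $u_i$.

**Weights.** Traversing each path of $S_T$ twice gives a closed walk of cost $2M$. Fix one visit to each terminal $t$, at position $pos(t)\in[0,2M]$ along this walk. Number the ports in non-decreasing order of $pos(t_i)$, and put
$$arc(j,i)=g_j+g_i+pos(t_i)-pos(t_j)+\begin{cases}0&j<i,\\2M&j\ge i.\end{cases}$$
This is the cost of the seen walk that goes from $u_j$ to $t_j$, forward along the closed walk to $t_i$, and on to $u_i$.

Let $\Omega$ contain each port $i$ independently with probability $x_i$. For $i\in\Omega$, let $i^-$ be its cyclic predecessor in $\Omega$, and put $\ell_i(\Omega)=arc(i^-,i)$. For $i\notin\Omega$, put $\ell_i(\Omega)=0$. If $\Omega\ne\emptyset$, the positions telescope and
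$$\sum_i\ell_i(\Omega)=2M+2\sum_{i\in\Omega}g_i.\tag{1}$$
The *weight* of a node set $Y$ is $\ell(Y)=\sum_{i:u_i\in Y}\mathbb E[\ell_i(\Omega)]$. By (1) and (F1),
$$\ell(V)\le2M+2L\le4\Phi(I).\tag{2}$$

The weights are computed without sampling. Given $i\in\Omega$, the probability that $i^-=j\ne i$ is $x_j\prod_l(1-x_l)$, where $l$ ranges over the ports cyclically between $j$ and $i$. With the remaining probability, $i^-=i$.

**Algorithm 2: LS\*-tour**

1. Take $S_T$ and $X$ from LS\*-tree. Every node starts with credit 0.
2. While $\overline\Phi(X)>(1+\varepsilon)\underline\Phi(X)$:
   1. Compute the plan, its ports and the weights.
   2. For $u\in Z$, set $p(u):=\dfrac{\ell(\{u\})}{2\ell(V)}+\dfrac1{2|Z|}$. Set $p(u):=0$ elsewhere.
   3. Add $\theta p(u)$ to the credit of each $u\in Z$, for the least $\theta\ge0$ that brings some node of $Z$ to credit 1.
   4. Expand one such node and add it to $X$.
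3. Take a plan that attains $\overline\Phi(X)$, and round it by (F3) if $\Phi=\mathrm{HK}$. Return the corresponding walk on seen edges.

### 4.1 Correctness of LS\*-tour

Inside the loop, $L<\overline\Phi(X)\le2M$. So $M>0$, and some leg has a jump. Hence $Z\ne\emptyset$ and $\ell(V)>0$, and $p$ is a probability distribution. Each round expands a new node, so the loop ends. At that point $\overline\Phi(X)\le(1+\varepsilon)\Phi(I)$. The ratio is therefore $\frac32(1+\varepsilon)$ for HK and $1+\varepsilon$ for OPT.

For $\Phi=\mathrm{HK}$ and rational data, a round takes polynomial time by Lemma 2 and (F2). A common denominator of the credits gains only polynomially many bits per round, so the whole run takes polynomial time.

### 4.2 Efficiency of LS\*-tour

We first show that a set of small weight cannot raise the lower bound by much.

**Lemma 4.** *Consider a round with lower bound $L$ and weights $\ell$. Let $I'$ be $I$, or any instance obtained from it by raising the costs of edges that are unseen at the start of the round. Then every $Y\subseteq V$ satisfies*
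$$\underline\Phi'(Y)\le L+5\ell(Y),$$
*where primes refer to $I'$.*

*Proof.* Build a graph $H$ with two levels. The lower level is $G'$. The upper level is a complete graph on copies $\hat v$ of the nodes, with costs $h$. For each $v\notin Y$, a *lift* of cost zero joins $v$ to $\hat v$. In a walk of $H$ between terminals, each excursion to the upper level can be replaced by at most one jump of $G'_Y$ at no extra cost. So it suffices to bound $\Phi$ for the distances of $H$.

Draw each leg on the two levels by replacing its jump $uv$ with $u,\hat u,\hat v,v$. Call port $i$ *dead* if $u_i\in Y$, and *live* otherwise. The drawn legs keep their costs, and they lie in $H$ except for the missing lifts of dead ports.

Define a set $R(\Omega)$ of edges of $H$ as follows.

- If $\Omega$ has no dead port, then $R(\Omega)$ is empty.
- If $\Omega$ is non-empty and all its ports are dead, then $R(\Omega)$ consists of the edges of $S_T$.
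- Otherwise, $R(\Omega)$ contains the lifts of the live ports of $\Omega$. For each dead $i\in\Omega$, it also contains the seen walk of cost $arc(i^-,i)$ from $u_{i^-}$ to $u_i$, and the upper edge $\hat u_{i^-}\hat u_i$ if its ends differ.

In the last case, $R(\Omega)$ connects $u_i$ to $\hat u_i$ for every dead $i\in\Omega$. To see this, follow predecessors on the lower level until a live port is reached, take its lift, and return on the upper level. By consistency, each upper edge costs no more than the walk below it. Using (1) in the second case, we obtain in all cases
$$cost(R(\Omega))\le2\sum_{i\text{ dead}}\ell_i(\Omega),\qquad\text{so}\qquad\mathbb E[cost(R(\Omega))]\le2\ell(Y).\tag{3}$$

*Case $\Phi=\mathrm{OPT}$.* Here $\Omega$ is the set of all ports. If all of them are dead, then $\underline\Phi'(Y)\le2M\le\ell(Y)$ by (1).

Otherwise, concatenate the drawn legs into a walk from $s$ to $d$, and replace each missing lift by a path in $R(\Omega)$. While some edge has at least three inserted copies, delete two of them. This preserves connectivity and the parity of every degree. An Euler walk from $s$ to $d$ then visits all terminals at cost at most $L+2\,cost(R(\Omega))\le L+4\ell(Y)$.

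*Case $\Phi=\mathrm{HK}$.* Let $y_0$ be the vector on the edges of $H$ obtained by adding $x_e$ along the drawn leg of each pair $e$, omitting the missing lifts. Its cost is $L$. For each edge $f$ of $H$, put
$$y(f)=y_0(f)+\tfrac52\Pr[f\in R(\Omega)].$$
This vector is rational, and by (3) it costs at most $L+5\ell(Y)$.

Let $U$ be a node set of $H$ that contains some but not all terminals. Let $D$ be the set of dead ports $i$ for which $U$ separates $u_i$ from $\hat u_i$, and let $\mu=\sum_{i\in D}x_i$. A drawn leg between terminals on opposite sides of $U$ crosses the cut either on an edge of $H$ or on the missing lift of a port in $D$. Hence
$$y_0(\delta(U))\ge\max\{r_U-\mu,0\}.$$

If $\Omega$ contains some $i\in D$, then $R(\Omega)$ crosses the cut, because it connects either all terminals or $u_i$ to $\hat u_i$. This event has probability at least $1-e^{-\mu}$. Since $\frac52(1-e^{-2})>2$, concavity and monotonicity give $\frac52(1-e^{-\mu})\ge\min\{\mu,2\}$. Therefore
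$$y(\delta(U))\ge\max\{r_U-\mu,0\}+\min\{\mu,2\}\ge r_U,$$
and Lemma 3 completes the proof. ∎

**Lemma 5.** *If $p(Y)\ge\beta>0$ in each of the first $n$ rounds, then $n\le|Y|/\beta$.*

*Proof.* These rounds hand out total credit at least $n$, since each node they expand has credit 1. At least a $\beta$ share of this total goes to $Y$, and no node has credit above 1. ∎

We apply these lemmas in three ways.

**Progress of the lower bound.** Let $\underline\Phi(Y)\ge B$. The rounds with $L\le B-\gamma\Phi(I)$ form an initial segment of the run. In each of them, Lemma 4 gives $\ell(Y)\ge\gamma\Phi(I)/5$, so $p(Y)\ge\gamma/40$ by (2). By Lemma 5, there are at most $40|Y|/\gamma$ such rounds.

**The whole run on the given instance.** Suppose that $h$ is strict and $\underline\Phi(Y)=\Phi(I)$. We claim that $L<\Phi(I)$ in every round. Otherwise $cost_X=cost^*$ on the support of a plan that attains $\Phi(I)$. By Lemma 2(2), least-cost paths for those pairs would already be seen. Then $\overline\Phi(X)=L$, and the loop would have ended.

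It follows that $Y$ meets $Z$, since otherwise all the legs exist in $G_Y$ and $\underline\Phi(Y)\le L$. By (F2), $|Z|\le4k$, so $p(Y)\ge1/(8k)$. There are thus at most $8k|Y|$ rounds.

**The whole run up to near-ties.** Suppose that $\varepsilon>0$ and there is at least one round. Let $X$ and $L$ refer to the start of the last round, so that $\overline\Phi(X)>(1+\varepsilon)L$. Add the same amount $\alpha\ge0$ to the cost of every edge that is unseen at this moment. The resulting value of $\Phi$ is continuous in $\alpha$. It equals $\Phi(I)$ at $\alpha=0$, and it equals $\overline\Phi(X)$ for large $\alpha$. Some $\alpha$ therefore gives an instance $I'$ with
$$\Phi(I')=\max\{\Phi(I),(1+\varepsilon)L\}\le(1+\varepsilon)\Phi(I).$$

Let $\underline\Phi'(Y)\ge\Phi(I')/(1+\varepsilon/2)$. Since $\varepsilon\le1$,
$$\underline\Phi'(Y)-L\ge\Phi(I')\Big(\frac1{1+\varepsilon/2}-\frac1{1+\varepsilon}\Big)\ge\frac{\varepsilon\,\Phi(I)}6.$$
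Every round starts with a lower bound of at most $L$, and with all the raised edges unseen. Lemma 4 and (2) then give $p(Y)\ge\varepsilon/240$ in every round. Hence there are at most $240|Y|/\varepsilon$ rounds.

Together with Lemma 1 and Section 4.1, this proves the main result.

**Theorem 2.** *Let $h$ be consistent and $\varepsilon\in[0,1]$. With $\Phi=\mathrm{HK}$, LS\* is a deterministic polynomial-time $\frac32(1+\varepsilon)$-approximation for MGPF. With $\Phi=\mathrm{OPT}$ and an exact solver for the terminal order, it is a $(1+\varepsilon)$-approximation. In either case, let $n_2$ be the number of nodes expanded by LS\*-tour.*

*(a) For all $B\le\Phi(I)$ and $\gamma>0$, at most $40N_\Phi(I,B)/\gamma$ of these expansions are made while $\underline\Phi(X)\le B-\gamma\Phi(I)$.*

*(b) If $h$ is strict, then $n_2\le8kN_\Phi(I)$.*

*(c) If $\varepsilon>0$, there is an instance $I'$ with $\Phi(I')\le(1+\varepsilon)\Phi(I)$ on which every algorithm that approximates $\Phi$ within $1+\varepsilon/2$ expands at least $\varepsilon n_2/240$ nodes. It differs from $I$ only by a uniform increase in the costs of the edges that LS\* had not seen before its last expansion.*

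Parts (a) and (b) concern the given instance. In part (c), the instance $I'$ depends on the run. It plays the role that the exclusion of ties plays for A\* and NBS.

## 5 Lower Bounds

All heuristics in this section are strict. We average over random instances, so the bounds also hold in expectation for randomized algorithms that are always correct.

The first two constructions use $h=0$ and $m$ *chains*, which are pendant paths of $mn$ non-terminals each. Choose $(i,j)$ uniformly from $\{1,\dots,m\}\times\{1,\dots,n\}$, and cut chain $i$ off after its $j$-th node. The short chain has $(n+1)/2$ nodes on average.

Expanding all nodes of some chain takes at least $mn/2$ expansions on average. Indeed, finishing a long chain takes at least $mn$. Until the last node of the short chain is expanded, a deterministic algorithm runs as it does on the uncut graph. So the times at which it finishes the short chain are distinct for distinct $(i,j)$.

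### 5.1 The factor 2

Chen et al. (2017) prove this bound in their model. For ours, join $s$ and $d$ by an edge of cost 1, and attach a chain of total cost below $1/2$ to each. As long as both chains contain an unexpanded node, $\underline{\mathrm{MST}}<1$. On the other hand, $s$, $d$ and the short chain form a certificate. So an algorithm needs $n$ expansions on average, while a certificate needs at most $(n+5)/2$ nodes on average. The ratio tends to 2.

### 5.2 The factor $1/\gamma$

For $m\ge2$, let the terminals form a star with center $s$, leaves $d,a_1,\dots,a_m$ and unit costs. Attach a chain to each $a_i$ by an edge of cost $1/2$. All other chain edges together cost less than $1/4$. Then $\mathrm{HK}=\mathrm{OPT}=2m+1$, and $T$ certifies the MST.

As long as every chain contains an unexpanded node, the order $s,a_1,\dots,a_m,d$ shows that $\underline\Phi<m+\frac52$.

Let $Y$ consist of $T$ and the short chain, which hangs from $a_i$. On $T$, $cost_Y$ is the metric of a tree. In this tree, $d$ and $a_i$ are joined to $s$ at cost 1, while $s$ and the other leaves are joined to a new node at cost $1/2$. The cut constraints of its edges give $\underline\Phi(Y)\ge m+3$.

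Take $B=m+3$ and $\gamma=1/(4m+2)$, so that $B-\gamma\Phi=m+\frac52$. Passing this level takes $mn/2$ expansions on average, while $N_{\mathrm{MST}}(I)+N_\Phi(I,B)$ averages at most $n/2+O(m)$. As $n$ grows, the ratio of these bounds tends to $m\ge1/(5\gamma)$.

### 5.3 Ratios below 2 on the given instance

Fix $\rho<2$, and let $q$ be large.

**Construction.** A *tooth* is a path of terminals with unit edges, running from a *root* to a *tip*. Take $2q^2+1$ teeth with three terminals each, and one long tooth with $K$ terminals and tip $b$. Join $s$, $d$ and all roots to a non-terminal hub at cost $1/2$. Then $k=K+6q^2+5$. Choose $K=O_\rho(q^2)$ with $2(K-1)>\rho k$, and choose $n>k$.

A *link* is a path between two tips whose inner nodes are non-terminals. Its two outer edges cost $1/2$ each, and its other edges have a tiny total cost $\tau$. A short link has $2n$ inner nodes, and a long link has $2qn$. A link is *broken* by deleting its middle edge.

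Let $z$ be the tip of one short tooth. Join $z$ to $b$ by $q$ *routes*, each passing through $2q$ tips of its own. A route consists of $q$ repetitions of a short link followed by a unit edge, and then one long link. Put $h=0$ between inner nodes of the same link, and $h=1/4$ between all other distinct nodes.

On each route independently, choose one short link uniformly at random and call it the *flaw*. In the *null instance*, all flaws and all long links are broken. The actual instance is obtained by restoring one uniformly chosen route $j^*$.

**A small certificate.** Let $Y$ contain $T$, the hub, the inner nodes of all links of route $j^*$, and the inner nodes of the other routes' flaws. Then $|Y|\le7qn$.

Let $\Gamma$ be the set of terminal pairs that are joined by a unit edge, through the hub, or by a link other than a broken flaw. For $\tau\le1/4$:

- every pair has $cost_Y\ge1$;
- pairs outside $\Gamma$ have $cost_Y\ge5/4$, because a path between them passes through another terminal or jumps between different links;
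- the ends of each link of route $j^*$ have $cost_Y=1+\tau$.

The teeth and the hub give $\mathrm{MST}=k-1$, so $Y$ certifies the MST.

In a plan supported on $\Gamma$, the degrees of the middle terminals force value 1 on all tooth edges. The degrees of the tips then force equal values on all links of a route. This value is 0 on routes with a broken flaw, so the degree of $z$ makes it 1 on route $j^*$. Such a plan costs at least $k-1+(q+1)\tau$ under $cost_Y$.

The plan polytope has finitely many vertices. So, for small enough $\tau$, every vertex that is not supported on $\Gamma$ also costs at least this much. A walk in $G$ attains this cost: pair the tips by the links of route $j^*$ and the unit edges of the other routes, and visit the resulting pairs of teeth one after another through the hub. Thus $Y$ also certifies HK and OPT, and $\mathrm{OPT}<k$.

**Every algorithm expands many nodes.** A link is *tested* when an end of its middle edge is expanded. This takes at least $n$ expansions inside a short link, and at least $qn$ inside a long one. Until the long link of route $j^*$ is tested, every feasible walk on seen edges traverses the long tooth twice. Such a walk costs more than $\rho\,\mathrm{OPT}$.

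Call a route *exposed* once its flaw or its long link is tested. Consider the first $q^2n/16$ expansions of a deterministic algorithm on the null instance. At most $q/4$ routes receive $qn/4$ or more expansions inside their links. Any other route is exposed only if its flaw is among the first $q/4$ of its short links to be tested. For each route this has probability at most $1/4$, since the run does not depend on the position of that flaw until it is tested.

So at most $q/2$ routes are exposed in expectation, and $j^*$ is unexposed with probability at least $1/2$. In that event the algorithm makes the same expansions on the actual instance, and it cannot yet stop. It therefore averages at least $q^2n/32$ expansions, which is at least $q|Y|/224=\Omega_\rho(\sqrt k)\,|Y|$.

The three constructions give the following theorem.

**Theorem 3.** *The following statements hold even for strict heuristics.*

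*(a) For every $\eta>0$, every algorithm that computes the MST expands at least $(2-\eta)N_{\mathrm{MST}}(I)$ nodes on some instance.*

*(b) Let $\Phi\in\{\mathrm{HK},\mathrm{OPT}\}$ and $\gamma=1/(4m+2)$ for an integer $m\ge2$. For every algorithm there are $I$ and $B$ such that raising $\underline\Phi$ above $B-\gamma\Phi(I)$ takes at least $\big(N_{\mathrm{MST}}(I)+N_\Phi(I,B)\big)/(6\gamma)$ expansions.*

*(c) For every fixed $\rho<2$ and infinitely many $k$, every $\rho$-approximation for MGPF expands $\Omega_\rho(\sqrt k)\cdot\big(N_{\mathrm{MST}}(I)+N_{\mathrm{HK}}(I)+N_{\mathrm{OPT}}(I)\big)$ nodes on some instance with $k$ terminals.*

## 6 Conclusions

LS\* lowers the ratio of S\* from 2 to $\frac32(1+\varepsilon)$ in polynomial time, and bounds its expansions in terms of smallest certificates. Its factor 2 for the tree under strict heuristics is optimal, as is its factor $O(1/\gamma)$ for progress of the lower bound.

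Two questions remain open. The overhead of a complete run on the given instance lies between $\Omega(\sqrt k)$ and $O(k)$. Also, the polynomial-time version is compared with certificates for the Held–Karp bound, and we do not know whether its ratio can be achieved in polynomial time against certificates for the optimum.

## Appendix

**S\* can expand far more nodes than necessary.** Take a path $s,u,v,d$ with unit costs, and let $T=\{s,d\}$ and $h=0$. Attach $n$ leaves to $s$ at cost $1/10$. Every variant of S\* expands a node of least $f$-value, so it expands all the leaves before $u$ or $v$. The set $\{u,v,d\}$ certifies the MST, so LS\*-tree expands at most six nodes.

**Proof of Lemma 3.** We use the splitting theorem of Lovász (1976). It states that in a multigraph with even degrees, the edges at any node $v$ can be paired so that replacing each pair $av,vb$ by $ab$ preserves the edge-connectivity between every two nodes other than $v$. We discard loops, and we price each new edge by the distance of its ends in $H$, so splitting does not increase the cost.

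Choose an even integer $Q$ such that all entries of $Qy$ are even integers, and take $Qy(f)$ copies of each edge $f$. Add a new node $o$ with $Q$ edges to each of $s$ and $d$. All degrees are even, and every two nodes of $T\cup\{o\}$ are $2Q$-edge-connected. Split off all the other nodes.

Now process the terminals one at a time. Split off the terminal $v$, and then restore $Q$ of its pairs, including all pairs that contain an edge to $o$. This is possible because $v$ had degree at least $2Q$ and at most $Q$ edges to $o$. Afterwards $v$ has degree $2Q$. Every other cut separates two nodes different from $v$, so it still has at least $2Q$ edges. No degree has increased, and the edges at $o$ are unchanged.

At the end, every terminal has degree $2Q$. Deleting $o$ and dividing by $Q$ gives a plan whose cost is at most that of $y$. ∎
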